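# How Well Can the Long-Run Variance of a Covariance CUSUM Be Estimated? Minimax Rates for Single-Input Linear Sensor Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** CUSUM tests for bilinear forms of high-dimensional covariance matrices require an estimate of a long-run variance. We determine its minimax rate of estimation, in probability, when the coordinates are stationary causal filters of one scalar i.i.d. sequence with $4+\delta$ moments. The squared filter coefficients are $O(l^{-3/2-\vartheta})$, $0<\vartheta<1/2$, and the projections are $\ell_1$-bounded and nondegenerate. Among estimators computed from the CUSUM process of $N$ observations, which include all Bartlett-type estimators, the minimax rate is $N^{-2\vartheta/(1+4\vartheta)}+N^{-\delta/(4+\delta)}$. Among all estimators, the first term is replaced by $N^{-2\vartheta}$, $(\log N/N)^{1/2}$ or $N^{-1/2}$, according to whether $\vartheta$ is below, at or above $1/4$. Thus, for $\vartheta>1/4$ and eight moments, the long-run variance can be estimated at the parametric rate, although the filters may be non-invertible and non-summable. The main step is a new estimator of the innovation kurtosis. The estimators are explicit and use $\vartheta$ and $\delta$ for tuning.

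## 1. INTRODUCTION

This article concerns the nuisance parameter of change-point tests for the covariance structure of a high-dimensional time series. Such tests are applied to sensor data, where many devices respond to one physical input, each through its own unknown linear filter. Given observations $\mathbf Y_1,\dots,\mathbf Y_N$ and weighting vectors $\mathbf v,\mathbf w$, one forms the projections $X_t=\mathbf v'\mathbf Y_t$ and $Z_t=\mathbf w'\mathbf Y_t$ and examines the cumulated sums (CUSUM) of the products $X_tZ_t$. Steland and von Sachs (2017), building on Kouritzin (1995), approximated these sums by a Brownian motion without restricting the dimension. Mause and Steland (2020) obtained from this a sum of squares test and a pooled test for $K$ samples.

Both tests need the long-run variance $\alpha^2$ of the products. Mause and Steland (2020, Section 3.3) use a Bartlett-type estimator. They quote its consistency, without a rate, for i.i.d. innovations with eight moments and summable filters. Their Gaussian approximations, however, require only $4+\delta$ moments and admit long memory. Steland (2020) extends consistency to change-point models. We ask how accurately $\alpha^2$ can be estimated under the weaker moment and decay conditions, and whether estimators of Bartlett type can reach that accuracy.

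A long-run variance is the value of a spectral density at one point, so one expects a nonparametric rate. In general time series models the best rate is $N^{-q/(1+2q)}$ for smoothness $q$; see Andrews (1991) and Chan (2022). For a linear process, $\alpha^2$ is a quadratic functional of the autocovariances plus a multiple of the fourth cumulant $\kappa$ of the unobserved innovations. Under short memory the first part can be estimated at the rate $N^{-1/2}$; see, e.g., Deo and Chen (2000). The difficulty lies in $\kappa$. Its classical estimator goes back to Grenander and Rosenblatt (1957), and was analysed and improved through pre-whitening by Fragkeskou and Paparoditis (2016), the work closest to ours. Both versions contain a smoothed estimate of the spectral density of a squared series at zero, and so lead back to the original problem.

We prove three results. First, the nonparametric rate cannot be improved by any estimator that sees only the products $X_tZ_t$, even though the data are known to be linear. Second, $\kappa$ can be estimated at the rate $N^{-1/2}$ if there are eight moments and the coefficients are $O(l^{-7/8})$. No invertibility and no bound on the spectral density are needed. We know of no earlier root-$N$ result of this kind. Third, we find the minimax rate for $\alpha^2$ among all estimators, which has an elbow with a logarithmic factor. With eight moments the rates for $\alpha^2$ are as follows.

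| | $0<\vartheta<1/4$ | $\vartheta=1/4$ | $1/4<\vartheta<1/2$ |
|---|---|---|---|
| Estimators based on the CUSUM process | $N^{-2\vartheta/(1+4\vartheta)}$ | $N^{-1/4}$ | $N^{-2\vartheta/(1+4\vartheta)}$ |
| All estimators | $N^{-2\vartheta}$ | $(\log N/N)^{1/2}$ | $N^{-1/2}$ |

Several known ideas enter the construction. The normalized polyspectra of a linear process have constant modulus (Brillinger, 1965), a fact used in the linearity test of Subba Rao and Gabr (1980). It makes $\kappa^2$ a quadratic functional of the fourth-order cumulants. Such functionals can be estimated faster than their arguments once the diagonal bias is removed (Bickel and Ritov, 1988). Hyperbolic truncation, which we use to select lags, appears in functional estimation in Robins et al. (2008). What has to be added is a data-dependent truncation, which prevents a loss when the square root is taken near $\kappa=0$, and control of many sample cumulants under long memory and fewer than eight moments. In related directions, Schick and Wefelmeyer (2007) exploit linearity to obtain root-$N$ density estimators for invertible processes, and Tang et al. (2026) estimate entire cumulant tensors by tapering.

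Section 2 fixes the model. Section 3 defines the estimators and states the rates, and Section 4 applies them to the $K$-sample tests. All proofs are collected in Section 5.

## 2. MODEL AND MAIN ASSUMPTIONS

The long-run variances are estimated sample by sample, so we consider a single location without a change. The observations $\mathbf Y_1,\dots,\mathbf Y_N\in\mathbb R^d$ have coordinates $Y_t^{(\nu)}=\sum_{l\ge0}c_l^{(\nu)}\epsilon_{t-l}$. As in Section 3.3 of Mause and Steland (2020), the scalar innovations are i.i.d. We normalize them by $E\epsilon_0=0$ and $E\epsilon_0^2=1$. The projections are then linear processes,
$$X_t=\sum_{l\ge0}a_l\epsilon_{t-l},\qquad Z_t=\sum_{l\ge0}b_l\epsilon_{t-l},$$
with $|a_l|\le\|\mathbf v\|_{\ell_1}\max_\nu|c_l^{(\nu)}|$ and similarly for $b_l$. Coefficients with negative index are zero.

Write $\langle k\rangle=1+|k|$. Fix $\vartheta\in(0,1/2)$, $\delta>0$ and $A\geq1$, and put $\beta=3/4+\vartheta/2$. Let $\mathcal P=\mathcal P(\vartheta,\delta,A)$ be the class of all such models with
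$$|a_l|,|b_l|\le A\langle l\rangle^{-\beta},\qquad E|\epsilon_0|^{4+\delta}\le A,\qquad \operatorname{Var}(X_0)\ge1/A. \tag{2.1}$$
The first condition is what the decay condition of Mause and Steland gives for $\ell_1$-bounded weights. The dimension $d$ is arbitrary and may depend on $N$.

For $U,V\in\{X,Z\}$ let $\gamma_{UV}(h)=E(U_0V_h)$, and let $\kappa=E\epsilon_0^4-3$. Then
$$\operatorname{Cov}(X_0Z_0,X_hZ_h)=\gamma_{XX}(h)\gamma_{ZZ}(h)+\gamma_{XZ}(h)\gamma_{ZX}(h)+\kappa\sum_l a_lb_la_{l+h}b_{l+h}. \tag{2.2}$$
Summing over $h\in\mathbb Z$ gives the long-run variance
$$\alpha^2=G+\kappa\,\gamma_{XZ}(0)^2,\qquad G=\sum_{h\in\mathbb Z}\big[\gamma_{XX}(h)\gamma_{ZZ}(h)+\gamma_{XZ}(h)\gamma_{ZX}(h)\big]. \tag{2.3}$$

Stochastic orders are uniform over the class. That is, $V_N=O_P(u_N)$ means
$$\lim_{D\to\infty}\limsup_{N\to\infty}\sup_{P\in\mathcal P}P(|V_N|>Du_N)=0.$$
In particular, the filters, the weights and the innovation law may change with $N$.

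## 3. ASYMPTOTICS

Put $n=\lfloor N/5\rfloor$, $I_1=\{1,\dots,n\}$ and $I_2=\{3n+1,\dots,4n\}$. Our statistics average over $t\in I_1$ or $t\in I_2$ and use lags of at most $n$.

### 3.1. Estimators Based on the CUSUM Process

Call an estimator *CUSUM-based* if it is a possibly randomized function of the partial sums $\sum_{t\le k}X_tZ_t$, $k\le N$, or equivalently of the products $X_tZ_t$. This covers lag-window estimators with any weights and any bandwidth chosen from the products. It also covers batch means and block bootstraps of the products.

Let $\hat C(h)$ be the empirical covariance of the pairs $(X_tZ_t,X_{t+h}Z_{t+h})$, $t\in I_1$, and set
$$\tilde\alpha^2=\hat C(0)+2\sum_{h=1}^m\hat C(h),\qquad m=\lfloor n^{1/(1+4\vartheta)}\rfloor .$$

**Theorem 3.1.** *Let $s_N=N^{-2\vartheta/(1+4\vartheta)}+N^{-\delta/(4+\delta)}$.*

*(i) We have $\tilde\alpha^2-\alpha^2=O_P(s_N)$.*

*(ii) If $A\ge A_0(\vartheta,\delta)$, there is $c>0$ such that, for all large $N$, every CUSUM-based estimator $\check\alpha^2$ satisfies*
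$$\sup_{P\in\mathcal P}P\big(|\check\alpha^2-\alpha^2|\ge c\,s_N\big)\ge1/4 .$$

### 3.2. Estimation of the Innovation Kurtosis

Let $\mathcal H$ be the set of integer vectors $h=(h_0,h_1,h_2,h_3)$ with $0=h_0\le h_1\le h_2\le h_3$. Let $\omega(h)\in[1,24]$ be the number of distinct rearrangements of $h$. The fourth-order cumulants of $X$ are
$$\chi(h)=\operatorname{cum}(X_{h_0},X_{h_1},X_{h_2},X_{h_3})=\kappa\,\Theta(h),\qquad \Theta(h)=\sum_l\prod_{i=0}^3a_{l+h_i}.$$
The constant modulus of the normalized trispectrum has the time-domain consequence
$$\sum_{h\in\mathcal H}\omega(h)\chi(h)^2=\kappa^2S,\qquad S=\sum_{k\in\mathbb Z}\gamma_{XX}(k)^4 . \tag{3.1}$$

For $j=1,2$ let $\hat\chi_j(h)$ be the joint cumulant of the empirical distribution of the vectors $(X_{t+h_0},\dots,X_{t+h_3})$, $t\in I_j$. For $0\le k\le n$ put
$$\hat\gamma^{(j)}_{UV}(k)=\hat\gamma^{(j)}_{VU}(-k)=\frac1n\sum_{t\in I_j}U_tV_{t+k}.$$
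Enumerate $\mathcal H$ so that $\Pi(h)=\langle h_1\rangle\langle h_2\rangle\langle h_3\rangle$ is nondecreasing, and let $\Lambda_M$ consist of the first $M$ elements. All lags occurring in $\Lambda_M$ are less than $M$. For $M\le n$ define
$$\hat Q_M=\sum_{h\in\Lambda_M}\omega(h)\hat\chi_1(h)\hat\chi_2(h),\qquad \hat S=\sum_{|k|\le n}\hat\gamma^{(1)}_{XX}(k)^4 .$$

When $\kappa$ is small, most sample cumulants contain only noise, and $M$ should be small too. Set
$$x=\min\Big\{2\vartheta,\ \frac{\delta}{4+\delta},\ \frac12\Big\},\qquad \tau=\frac6{2+3x}.$$
Let $\hat M$ be the largest power of two not exceeding $\min\{n,(1+n^x|\hat\chi_1(\mathbf 0)|)^\tau\}$, and define
$$\hat\kappa=\operatorname{sign}\big(\hat\chi_1(\mathbf 0)\big)\,\big(|\hat Q_{\hat M}|/\hat S\big)^{1/2},$$
with $\hat\kappa=0$ if $\hat S=0$.

**Theorem 3.2.** *We have $\hat\kappa-\kappa=O_P(N^{-x})$. In particular, if $\vartheta\ge1/4$ and $\delta\ge4$, then $\hat\kappa$ is root-$N$ consistent, uniformly over $\mathcal P$.*

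### 3.3. The Minimax Rate Among All Estimators

In view of (2.3), let $\hat\alpha^2=\hat G+\hat\kappa\,\hat\gamma^{(1)}_{XZ}(0)^2$, where
$$\hat G=\sum_{|h|\le n}\big[\hat\gamma^{(1)}_{XX}(h)\hat\gamma^{(2)}_{ZZ}(h)+\hat\gamma^{(1)}_{XZ}(h)\hat\gamma^{(2)}_{ZX}(h)\big].$$
Put
$$\varrho_N=\Big(\frac1N\sum_{k=1}^Nk^{-4\vartheta}\Big)^{1/2}\asymp\begin{cases}N^{-2\vartheta},&\vartheta<1/4,\\ (\log N/N)^{1/2},&\vartheta=1/4,\\ N^{-1/2},&\vartheta>1/4.\end{cases}$$

**Theorem 3.3.** *Let $r_N=\varrho_N+N^{-\delta/(4+\delta)}$.*

*(i) We have $\hat\alpha^2-\alpha^2=O_P(r_N)$.*

*(ii) If $A\ge A_0(\vartheta,\delta)$, there is $c>0$ such that, for all large $N$, every estimator $\check\alpha^2$ based on $\mathbf Y_1,\dots,\mathbf Y_N$ satisfies*
$$\sup_{P\in\mathcal P}P\big(|\check\alpha^2-\alpha^2|\ge c\,r_N\big)\ge1/4 .$$

**Remark 3.1.** (i) The ratio $s_N/r_N$ grows polynomially exactly when $\delta>8\vartheta/(1+2\vartheta)$. With six moments this holds for every $\vartheta\in(0,1/2)$.

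(ii) All examples in the lower bounds have $X=Z$. They can be realized in every dimension and for every $\mathbf v=\mathbf w$ of unit $\ell_1$-norm, by taking $Y_t^{(\nu)}=\operatorname{sign}(v_\nu)X_t$. When $X=Z$, the CUSUM process retains $|X_t|$, so the gap between the two rates is due to the information in the signs of the observations.

(iii) We do not study adaptation to unknown $(\vartheta,\delta)$. We also do not claim that the rate of Theorem 3.2 is optimal for $\kappa$ itself when $\vartheta<1/4$.

## 4. CHANGE-POINT TESTS

Consider a fixed number $K$ of samples of sizes $N_1,\dots,N_K$, and let $\pi_j=N_j/\sum_iN_i$. Let $\Delta^{(j)}$ be the CUSUM bridge of sample $j$, scaled by $N_j^{-1/2}$. The sum of squares statistic of Mause and Steland (2020) is
$$\breve Q(\boldsymbol\alpha)=\sum_{j=1}^K\alpha_j^{-2}\sup_{t\in[0,1]}\Delta^{(j)}(t)^2 .$$
The critical value $q(\boldsymbol\alpha)$ of their pooled test is a fixed quantile of
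$$\sup_{\mathbf s\in[0,1]^K}\Big|\sum_{j=1}^K\alpha_j\sqrt{\pi_j}\,\overline B^{(j)}(s_j)\Big|, \tag{4.1}$$
where the $\overline B^{(j)}$ are independent Brownian bridges. Let $\hat\alpha_j=|\hat\alpha_j^2|^{1/2}$ be computed from sample $j$ as in Section 3.3.

**Corollary 4.1.** *Suppose that every sample follows a model in $\mathcal P$ with $\alpha_j\ge1/A$, and that $\min_jN_j\to\infty$. Then*
$$\frac{q(\hat{\boldsymbol\alpha})}{q(\boldsymbol\alpha)}=1+O_P\big(\max_jr_{N_j}\big),\qquad \breve Q(\hat{\boldsymbol\alpha})=\breve Q(\boldsymbol\alpha)\Big(1+O_P\big(\max_jr_{N_j}\big)\Big).$$

For $K=1$ the critical value is a constant multiple of $\alpha_1$. Since $\alpha$ is bounded away from zero and infinity in our examples, the lower bounds of Theorems 3.1 and 3.3 then apply to the critical value as well. These statements concern the error caused by estimating $\boldsymbol\alpha$ under the null hypothesis. The error of the Brownian approximation is a separate matter.

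## 5. PROOFS

We write $\|\cdot\|_q$ for norms of random variables and $|\cdot|_q$ for norms of sequences. Unless stated otherwise, constants $C$ depend only on $\vartheta,\delta,A$, and $N$ is large. Put $\bar a_l=\langle l\rangle^{-\beta}\mathbf 1(l\ge0)$ and $\bar\gamma(k)=\sum_l\bar a_l\bar a_{l+k}$. Comparison with integrals gives
$$\bar\gamma(k)\le C\langle k\rangle^{-1/2-\vartheta},\qquad(\bar\gamma*\bar\gamma)(k)\le C\langle k\rangle^{-2\vartheta}. \tag{5.1}$$
In particular $\bar\gamma\in\ell_2$.

Theorem 3.1(i) and Lemmas 5.3 and 5.4 concern fixed polynomials in the data and do not use the lower bound on $\operatorname{Var}(X_0)$. It suffices to prove them for filters of finite length, with constants independent of the length. Indeed, when a truncation of the filters is removed, the statistics converge in probability and their targets converge by dominated convergence. All sums over innovations may therefore be taken to be finite.

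### 5.1. Moment Bounds

**Lemma 5.1.** *Let $k\le4$, let $f_1,\dots,f_k$ satisfy $Ef_i(\epsilon_0)=0$, and let*
$$\Phi=\sum c(s_1,\dots,s_k)\prod_{i=1}^kf_i(\epsilon_{s_i}),$$
*where the sum runs over distinct indices. Write $\|f_i\|_q=\|f_i(\epsilon_0)\|_q$.*

*(a) For $2\le q\le8$ we have $\|\Phi\|_q\le C|c|_2\prod_i\|f_i\|_q$.*

*(b) Let $\Phi'$ be a second such sum, of order $k'$, and let all $f_i,f_i'$ be square integrable. Then $E\Phi\Phi'=0$ if $k\neq k'$. Otherwise, with $\sigma$ running over permutations,*
$$|E\Phi\Phi'|\le\prod_i\|f_i\|_2\|f_i'\|_2\sum_\sigma\sum_s|c(s)\,c'(s\circ\sigma)| .$$

*(c) Let $1\le q\le2$ and let the coefficients lie in a Hilbert space. For $k=1$ and $k=2$, respectively,*
$$E|\Phi|^q\le C\|f_1\|_q^q\sum_s|c(s)|^q,\qquad E|\Phi|^q\le C\|f_1\|_q^q\|f_2\|_2^q\sum_s\Big(\sum_{s'}|c(s,s')|^2\Big)^{q/2}.$$

*Proof.* Part (b) follows by expanding the product. For (a) and (c), colour the integers independently and uniformly with $k$ colours. Then $\Phi$ is $k^k$ times the average, over colourings, of the subsum in which $s_i$ has colour $i$ for each $i$. In such a subsum the $k$ families of innovations are independent.

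If the variables $V_s$ are independent of the first family, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum_sf_1(\epsilon_s)V_s\|_q^2\le C\|f_1\|_q^2\sum_s\|V_s\|_q^2$ for $q\ge2$. Iterating proves (a).

For independent centred Hilbert-valued $V_s$ and $1\le q\le2$, symmetrization gives $E|\sum V_s|^q\le2^qE(\sum|V_s|^2)^{q/2}\le2^q\sum E|V_s|^q$. This proves (c) for $k=1$. For $k=2$, apply it conditionally on the second family and use Jensen's inequality. $\square$

We use Wick products; see Giraitis and Surgailis (1986). For a random vector $\xi=(\xi_0,\dots,\xi_3)$ and $J\subseteq\{0,1,2,3\}$, the product ${:}\xi_J{:}$ is the coefficient of $\prod_{i\in J}u_i$ in the formal power series ${:}e^{u'\xi}{:}=e^{u'\xi}/Ee^{u'\xi}$. Only moments up to order four are involved. Wick products are multilinear, are centred for $J\ne\emptyset$, and factorize over independent groups of variables. The Wick product of $k$ copies of $\epsilon_s$ is $g_k(\epsilon_s)$, where $g_k$ is a polynomial of degree $k$ with coefficients bounded by $C$.

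Let each $\xi_i(t)$ be $X_{t+h_i}$ or $Z_{t+h_i}$, with $0\le h_i\le n$, and let $a^{(i)}$ be its filter. For $B\subseteq\{0,1,2,3\}$ put
$$\psi_B(l)=\prod_{i\in B}a^{(i)}_{l+h_i},\qquad\bar\psi_B(l)=\prod_{i\in B}\bar a_{l+h_i},\qquad\Gamma_B(k)=\sum_l\bar\psi_B(l)\bar\psi_B(l+k).$$
For nonempty $B$ we have
$$\Gamma_B\le\bar\gamma,\qquad\text{and}\qquad|\Gamma_B|_1=|\bar\psi_B|_1^2\le C\quad\text{if }|B|\ge2. \tag{5.2}$$
For $I\in\{I_1,I_2\}$ let $\hat w_J=n^{-1}\sum_{t\in I}{:}\xi_J(t){:}$. Grouping equal innovation indices gives $\hat w_J=\sum_\pi W_\pi$, where $\pi$ runs over the partitions of $J$ and
$$W_\pi=\sum_{(s_B)\text{ distinct}}\Big(\frac1n\sum_{t\in I}\prod_{B\in\pi}\psi_B(t-s_B)\Big)\prod_{B\in\pi}g_{|B|}(\epsilon_{s_B}). \tag{5.3}$$

**Lemma 5.2.** *Let $4<p\le\min\{8,4+\delta\}$, $\mu=n^{1/2-\beta}$ and $e_k=\max\{n^{-1/2},n^{k/p-1}\}$. If a largest block $B$ of $\pi$ has size $k\ge2$, then*
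$$\|W_\pi\|_{p/k}\le C|\bar\psi_B|_1\,e_k .$$
*If $\pi$ consists of two or more singletons, then $\|W_\pi\|_p\le Cn^{-1/2}$. Moreover, $\|\hat w_J\|_p\le C\mu$ for $|J|=1$, and $\|\hat w_J\|_{p/|J|}\le Ce_{|J|}$ for $|J|\ge2$.*

*Proof.* The squared $\ell_2$-norm of the coefficients in (5.3) is at most $Cn^{-1}\sum_{|j|<n}\prod_{B\in\pi}\Gamma_B(j)$. By (5.1), (5.2) and Lemma 5.1(a), this settles the partitions into singletons and the case $p/k\ge2$.

Suppose $q=p/k<2$. Then $k\ge3$, so $\pi$ has at most one other block, which is a singleton. The coefficient attached to $g_k(\epsilon_s)$, or its $\ell_2$-norm over the other index, is at most $Cn^{-1}\sum_{t\in I}\bar\psi_B(t-s)$. By Young's inequality this sequence has $\ell_q$-norm at most $Cn^{1/q-1}|\bar\psi_B|_1$, and Lemma 5.1(c) applies. Summing over $\pi$ gives the bounds for $\hat w_J$. $\square$

The lower bounds use the two-point method (Tsybakov, 2009, Chapter 2). If two laws of the data are at total variation distance at most $1/2$ and their values of $\alpha^2$ differ by at least $2u$, then under one of them any given estimator errs by at least $u$ with probability at least $1/4$.

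### 5.2. CUSUM-Based Estimators

*Proof of Theorem 3.1(i):*

Take $p=\min\{8,4+\delta\}$. Then $m^{-2\vartheta}\asymp(m/n)^{1/2}\le Cs_N$ and $e_4\le Cs_N$. By (2.2) and (5.1), the lags $|h|>m$ contribute $O(m^{-2\vartheta})$ to $\alpha^2$.

Let $\xi(t)=(X_t,Z_t,X_{t+h},Z_{t+h})$. Then
$$\hat C(h)=\frac1n\sum_{t\in I_1}{:}\xi_{\{0,1\}}(t){:}\;{:}\xi_{\{2,3\}}(t){:}\;-\;\hat w_{\{0,1\}}\hat w_{\{2,3\}},$$
and the last term has $L^1$-norm $O(1/n)$. Multiplying the generating series of the two Wick products shows that the average equals
$$\operatorname{Cov}(X_0Z_0,X_hZ_h)+\hat w_{\{0,1,2,3\}}+\sum_B\operatorname{cum}(\xi_i:i\in B)\,\hat w_{B^c}.$$
Here $B$ runs over the *linking* sets of size two or three, that is, those meeting both $\{0,1\}$ and $\{2,3\}$. For a linking set of size $2$, $3$ or $4$, the norm $|\bar\psi_B|_1$ is at most $\bar\gamma(h)$, $C\langle h\rangle^{-\beta}$ or $C\langle h\rangle^{-2\beta}$, respectively. The corresponding cumulant is bounded by $C|\bar\psi_B|_1$. By Lemma 5.2, the last sum, added over $0\le h\le m$, has $L^1$-norm at most
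$$C(m/n)^{1/2}+Cm^{1-\beta}\mu\le Cm^{-2\vartheta},$$
since $m^{1-\beta}\mu\asymp m^{-2\vartheta-2\vartheta^2}$.

It remains to add up the terms $W_\pi$ of $\hat w_{\{0,1,2,3\}}$. If $\pi$ has a linking block, that block is a largest one. Lemma 5.2 then gives
$$\sum_{h=0}^m\|W_\pi\|_1\le C\big((m/n)^{1/2}+m^{1/4}e_3+e_4\big)\le Cs_N,$$
where we used $m^{1/4}n^{3/p-1}=e_4^{3/4}(m/n)^{1/4}$.

Otherwise $\pi$ is the union of a partition $\pi_1$ of $\{0,1\}$ and a partition $\pi_2$ of $\{2,3\}$. The functions $F_i=\prod_{B\in\pi_i}\Gamma_B$ are summable and do not depend on $h$. By Lemma 5.1(a), the sum of $W_\pi$ over $0\le h\le m$, with weights at most two, has second moment at most
$$\frac C{n^2}\sum_{t,t'\in I_1}\sum_{h,h'=0}^mF_1(t-t')F_2(t+h-t'-h')\le\frac{Cm}n .\qquad\square$$

*Proof of Theorem 3.1(ii):*

It suffices to treat the two terms of $s_N$ separately. We take $X=Z$ and compare with standard Gaussian white noise, for which $\alpha^2=2$.

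*Step 1: the moment term.* Let the $X_t$ be i.i.d., standard normal with probability $1-1/(10N)$ and uniform on $\{\pm N^{1/(4+\delta)}\}$ otherwise. After normalizing the innovations, this model lies in $\mathcal P$ for large $A$. The sample is within total variation distance $1/10$ of white noise, and
$$\alpha^2=\operatorname{Var}(X_0^2)=2+\big(\tfrac1{10}+o(1)\big)N^{-\delta/(4+\delta)} .$$
This gives the lower bound $cN^{-\delta/(4+\delta)}$ for all estimators, CUSUM-based or not.

*Step 2: a Gaussian alternative.* Fix a small $c\in(0,1)$ and put
$$k=N^{1/(1+4\vartheta)},\qquad\rho=1-1/k,\qquad g=ck^{-1/2-\vartheta},$$
so that $kg^4=c^4/N$. Let $X_t=\sqrt{1-g}\,\eta_t+\sqrt g\,U_t$. Here $\eta$ is standard Gaussian white noise and $U$ is an independent stationary Gaussian AR(1) process with variance one and coefficient $\rho$. Then
$$\alpha^2-2=\frac{4g^2\rho^2}{1-\rho^2}\ge c^2N^{-2\vartheta/(1+4\vartheta)} .$$

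To check (2.1), note that $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$ for $|z|=1$. Hence $X$ has the law of the Gaussian linear process with transfer function $\sigma(1-\rho'z)/(1-\rho z)$, where $\rho'\in(0,\rho)$ and $\sigma>0$ solve
$$\frac{(1-\rho')^2}{\rho'}=\frac1\rho\Big((1-\rho)^2+\frac{g(1-\rho^2)}{1-g}\Big),\qquad\sigma^2\rho'=(1-g)\rho .$$
It follows that $1-\rho'\le Ck^{-\beta}$ and $a_0=\sigma\to1$. For $l\ge1$,
$$a_l=\sigma(\rho-\rho')\rho^{l-1}\le Ck^{-\beta}e^{-l/k}\le C\langle l\rangle^{-\beta},$$
with $C$ independent of $A$. So the model belongs to $\mathcal P$ for large $A$.

*Step 3: the law of the squares.* Multiply the $X_t$ by independent random signs, which leaves their squares unchanged. Consider the even part of Mehler's kernel,
$$\mathsf M_u(y,z)=\frac1{\sqrt{1-u^2}}\exp\Big(-\frac{u^2(y^2+z^2)}{2(1-u^2)}\Big)\cosh\frac{uyz}{1-u^2}=\sum_{j\text{ even}}u^j\mathsf h_j(y)\mathsf h_j(z),$$
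where the $\mathsf h_j$ are the orthonormal Hermite polynomials. With respect to the white noise law $P_0$, the sign-randomized sample has density $\ell(y)=E\prod_{t=1}^N\mathsf M_{\sqrt g}(y_t,U_t)$.

Define $\ell_0\le\ell$ by inserting the indicator of $\{\max_tU_t^2\le6\log N\}$ in this expectation. Then $\int(\ell-\ell_0)\,dP_0\le2N^{-2}$. If $U'$ is an independent copy of $U$, orthonormality gives
$$\int\ell_0^2\,dP_0=E\prod_{t=1}^NF(U_t,U_t'),\qquad F(z,z')=\mathsf M_g(z,z')\,\mathbf 1(z^2,z'^2\le6\log N).$$
Under the standard normal law on $\mathbb R^2$ we have, for large $N$,
$$EF\le1,\qquad\|F-1\|_2^2\le2g^4+4N^{-3}\le3g^4,\qquad0\le F\le1+Cg^2\log^2N\le1+\frac1{2k}.$$

We now use a spectral argument of the kind employed for Markov chains by Lezaud (1998). The transition operator $\mathsf P$ of $(U_t,U_t')$ is self-adjoint and positive semidefinite, and has norm $\rho$ on centred functions. With $F$ acting by multiplication, $\int\ell_0^2\,dP_0=(1,(\mathsf P^{1/2}F\mathsf P^{1/2})^N1)$. Write a unit vector as $\varphi=u+\varphi_0$, with $u$ constant and $\varphi_0$ centred. Then
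$$\begin{aligned}E\big[F\,(\mathsf P^{1/2}\varphi)^2\big]&\le u^2+2\|F-1\|_2\|\varphi_0\|_2+\Big(1-\frac1{2k}\Big)\|\varphi_0\|_2^2\\&\le1+2k\|F-1\|_2^2\le1+6c^4/N .\end{aligned}$$
Therefore $\int\ell_0^2\,dP_0\le e^{6c^4}$ and $\int|\ell-1|\,dP_0\le(e^{6c^4}-1)^{1/2}+o(1)$. For small $c$, the two laws of $(X_1^2,\dots,X_N^2)$ are within total variation distance $1/2$. $\square$

### 5.3. The Quadratic Functionals

Let $\mathcal F=\sigma(\epsilon_s:s\le2n)$. Statistics computed from $I_1$ are $\mathcal F$-measurable. Those computed from $I_2$ are not independent of $\mathcal F$, and both lemmas below must account for this.

**Lemma 5.3.** *We have $\hat G-G=O_P(\varrho_N)$. Moreover, $\hat S-S$ and $\hat\gamma^{(j)}_{UV}(0)-\gamma_{UV}(0)$ are $O_P(N^{-1/2})$.*

*Proof.* Let $U,V\in\{X,Z\}$ have filters $u,v$. For $0\le h\le n$ write $\hat\gamma^{(j)}_{UV}(h)-\gamma_{UV}(h)=D_j(h)+O_j(h)$, where
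$$D_j(h)=\sum_sc_h(s,s)(\epsilon_s^2-1),\qquad O_j(h)=\sum_{s\ne s'}c_h(s,s')\epsilon_s\epsilon_{s'},\qquad c_h(s,s')=\frac1n\sum_{t\in I_j}u_{t-s}v_{t+h-s'} .$$
Since $\sum_sc_h(s,s)^2\le C\bar\gamma(h)^2/n$, we have $|D_j|_2=O_P(n^{-1/2})$. Further,
$$\sum_{s,s'}|c_h(s,s')|\big(|c_{h'}(s,s')|+|c_{h'}(s',s)|\big)\le\frac Cn\sum_\pm(\bar\gamma*\bar\gamma)(h\pm h')\le\frac Cn\langle h-h'\rangle^{-2\vartheta}. \tag{5.4}$$
The right side bounds $|EO_j(h)O_j(h')|$. Lemma 5.1(a) gives $\|O_j(h)\|_4\le Cn^{-1/2}$, so $|O_j|_2=O_P(1)$.

The claim for lag zero follows. So does the claim for $\hat S$, because
$$|\hat S-S|\le C\sum_{h=0}^n\Big(\bar\gamma(h)^3|D_1(h)+O_1(h)|+D_1(h)^4+O_1(h)^4\Big)+\frac Cn .$$

For $\hat G$ it suffices to treat a sum $\sum_{h=0}^n\hat\gamma^{(1)}_{U'V'}(h)\hat\gamma^{(2)}_{UV}(h)$ with $U',V',U,V\in\{X,Z\}$. Write $(\cdot,\cdot)$ for the scalar product over $0\le h\le n$. The omitted lags contribute $O(n^{-2\vartheta})$, and every term of the expansion that contains $D_1$ or $D_2$ is $O_P(n^{-1/2})$. For a nonrandom sequence $y$ with $|y(h)|\le C\langle h\rangle^{-1/2-\vartheta}$, (5.4) gives
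$$E(y,O_j)^2\le\frac Cn\sum_{|k|\le n}\langle k\rangle^{-4\vartheta}\le C\varrho_N^2 . \tag{5.5}$$
This handles the linear terms and leaves $(O_1,O_2)$.

Write $U_t=U_t^-+U_t^+$ with $U_t^-=E(U_t\mid\mathcal F)$, and likewise for $V$. Then
$$O_2(h)=O^+(h)+\frac1n\sum_{t\in I_2}\big(U_t^-V_{t+h}^++U_t^+V_{t+h}^-+U_t^-V_{t+h}^-\big)-\sum_{s\le2n}c_h(s,s)\epsilon_s^2, \tag{5.6}$$
where $O^+$ collects the terms with $s,s'>2n$. The sequence $O^+$ is independent of $O_1$, and its covariances also obey the bound (5.4). Hence
$$E(O_1,O^+)^2\le Cn^{-2}\sum_{h,h'=0}^n\langle h-h'\rangle^{-4\vartheta}\le C\varrho_N^2 .$$
The centred part of the last sum in (5.6) is bounded like $D_2$. Its mean is at most $Cn^{1-2\beta}\le C\langle h\rangle^{-1/2-\vartheta}$ in modulus, so (5.5) applies to it.

For the three middle terms, regard $U^-$ as a sequence supported on $I_2$ and $V^-$ as one supported on $(3n,5n]$. Then $E|U^-|_2^2+E|V^-|_2^2\le Cn^{2-2\beta}$. Let hats denote Fourier transforms. Lemma 5.1(a) and (5.4) give
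$$\|\widehat{O_1}(\lambda)\|_4^2\le Cn^{1-2\vartheta},\qquad\|\widehat{U^-}(\lambda)\|_4\le C\|\widehat{U^-}(\lambda)\|_2 .$$
By Parseval's identity and the Cauchy–Schwarz inequality,
$$E|O_1*U^-|_2^2\le Cn^{1-2\vartheta}n^{2-2\beta}.$$
The same bound holds for the convolution of $V^-$ with the reflection of $O_1$.

For $t\le5n$, the variables $U_t^+$ and $V_t^+$ involve only filter coefficients of index less than $3n$. These have $\ell_1$-norm at most $Cn^{1-\beta}$. So, for an $\mathcal F$-measurable sequence $y$ supported on $(3n,5n]$, Young's inequality gives
$$E\Big[\Big(\sum_ty_tV_t^+\Big)^2\,\Big|\,\mathcal F\Big]\le Cn^{2-2\beta}|y|_2^2,$$
and likewise for $U^+$. Use this for the first two middle terms, with $y$ the respective convolution. For the third use the bound $n^{-1}|O_1*U^-|_2|V^-|_2$. Each of the three contributes
$$O_P\big(n^{-1}n^{1/2-\vartheta}n^{2-2\beta}\big)=O_P(n^{-2\vartheta})$$
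to $(O_1,O_2)$. As $\varrho_N\ge\max\{N^{-2\vartheta},N^{-1/2}\}$, the lemma follows. $\square$

**Lemma 5.4.** *Put $r=n^{-x}$ and $L=1+|\kappa|/r$. Fix $D\ge1$, and let $M$ be a nonrandom integer with $D^{-1}L^\tau\le M\le DL^\tau$. Then, uniformly in such $M$,*
$$\hat Q_M-\kappa^2S=O_P(Lr^2).$$

*Proof.* Constants may now depend on $D$. Decreasing $\vartheta$ enlarges the class, so we may assume $\vartheta=x/2$. We apply Lemma 5.2 with $p=4/(1-x)$. Then
$$\beta=\frac{3+x}4,\qquad\mu=n^{-(1+x)/4},\qquad e_4=r,\qquad e_3=\begin{cases}n^{-(1+3x)/4},&x\le1/3,\\ n^{-1/2},&x>1/3.\end{cases}$$
Since $1\le L\le Cn^x$ and $\tau x\le6/7$, we have $M\le n$ for large $N$. We need the inequalities
$$M^{1/2-x}\mu\le C, \tag{5.7}$$
$$Me_3^2\le CLr^2\qquad\text{if }x\le1/3, \tag{5.8}$$
$$M\le CL^2\quad\text{and}\quad M^{3/2-x}\mu/n\le CLr^2\qquad\text{if }x>1/3. \tag{5.9}$$
The first part of (5.9) holds because $\tau<2$ there. In the others, the ratio of the two sides is, up to constants, nondecreasing in $L$, so it suffices to take $L=n^x$. Then (5.7) follows from $\tau x(1/2-x)\le3/16$. Inequality (5.8) reduces to $\tau x\le(1+x)/2$, that is, to $(1-3x)(2-x)\ge0$. The second part of (5.9) reduces to $\tau x(3/2-x)\le(5-3x)/4$, that is, to $15x^2-27x+10\ge0$, which is true for $x\le1/2$.

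*Step 1: the cumulants.* Let $\mathbf 1=(1,1,1,1)$. If $\Psi$ is nonnegative or finitely supported on $\mathbb Z^4$, then
$$\sum_{h\in\mathbb Z^4/\mathbb Z\mathbf 1}\Big(\sum_k\Psi(h+k\mathbf 1)\Big)^2=\sum_k\sum_{\mathbf t\in\mathbb Z^4}\Psi(\mathbf t)\Psi(\mathbf t+k\mathbf 1). \tag{5.10}$$
The rearrangements of the elements of $\mathcal H$ form a system of representatives of the quotient. Taking $\Psi(\mathbf t)=\prod_ia_{t_i}$ therefore proves (3.1).

For $h\in\mathcal H$ put $\bar\Theta(h)=\sum_l\prod_i\bar a_{l+h_i}$, so that $|\Theta|\le C\bar\Theta$. Since $\langle h_1\rangle\le\Pi(h)^{1/3}$,
$$\bar\Theta(h)\le\bar\gamma(h_1)\bar a_{h_2}\bar a_{h_3}\le C\langle h_1\rangle^{1-\beta}\Pi(h)^{-\beta}\le C\,\Pi(h)^{-(2+x)/3}.$$
At most $u(1+\log u)^2$ elements of $\mathcal H$ have $\Pi(h)\le u$. Hence the value of $\bar\Theta$ at the $k$th element is at most $Ck^{-2/3-x/4}=Ck^{-1/2-1/(2\tau)}$. Consequently $\bar\Theta\in\ell_2$, and
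$$\sum_{h\notin\Lambda_M}\bar\Theta(h)^2\le\frac CL,\qquad\sum_{h\in\Lambda_M}\bar\Theta(h)\le C\sqrt{\frac ML},\qquad\sum_{h}\bar\Theta(h)^{4/3}\le C\ \text{ if }x>\frac13 . \tag{5.11}$$

Let $(y,y')=\sum_{h\in\Lambda_M}\omega(h)y(h)y'(h)$, with norm $|\cdot|$, and let $\mathcal E_j=\hat\chi_j-\chi$. By (3.1), (5.11) and $|\kappa|\le Lr$,
$$\hat Q_M-\kappa^2S=O(Lr^2)+\kappa(\Theta,\mathcal E_1+\mathcal E_2)+(\mathcal E_1,\mathcal E_2).$$
It remains to show
$$(\Theta,\mathcal E_j)=O_P(r),\qquad(\mathcal E_1,\mathcal E_2)=O_P(Lr^2). \tag{5.12}$$

*Step 2: decomposition of the error.* Let $\xi_i(t)=X_{t+h_i}$. The empirical and the true cumulant generating series differ by $\log\big(n^{-1}\sum_{t\in I_j}{:}e^{u'\xi(t)}{:}\big)$. The coefficient of $u_0u_1u_2u_3$ is
$$\mathcal E_j(h)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\hat w_J .$$
Write $\mathcal E_j=H_j+W_j+R_j$. Here $R_j$ collects the terms above with two or more factors. The remaining term $\hat w_{\{0,1,2,3\}}$ is split according to (5.3) into the one-block term $H_j$ and the sum $W_j$ of all other $W_\pi$.

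Lemma 5.2 and Hölder's inequality give, for each $h$,
$$\|W_j(h)\|_1\le Ce_3,\qquad\|R_j(h)\|_{p/4}\le C\big(\mu e_3+n^{-1}+\mu^2n^{-1/2}+\mu^4\big)\le C\mu e_3 . \tag{5.13}$$
We claim that also
$$|H_j|=O_P(r),\qquad|W_j|=O_P(\sqrt M\,e_3),\qquad|R_j|=O_P(M^{1-x}\mu e_3)=O_P(\sqrt M\,e_3). \tag{5.14}$$
The bound for $R_j$ follows from (5.13), (5.7) and $|R_j|\le C|R_j|_{p/4}$.

The coefficient vector of $g_4(\epsilon_s)$ in $H_j$ has norm at most $C|\bar\Theta|_2/n$ and vanishes for $s>5n$. For $s<-n$ its norm is at most $C\sqrt M|s|^{-4\beta}\le C|s|^{-5/2}$. Lemma 5.1(c) with $q=p/4$ gives $|H_j|=O_P(n^{4/p-1})=O_P(r)$.

For $W_j$, Lemma 5.2 gives coordinatewise $L^2$-bounds, which suffice, except when $p<6$ and $\pi$ has a block $B$ of size three. In that case $\sup_hn^{-1}\sum_{t\in I_j}\bar\psi_B(t-s)$ is at most $C/n$, vanishes for $s>5n$, and is at most $|s|^{-2}$ for $s<-n$. Lemma 5.1(c) with $q=p/3$ then gives $O_P(\sqrt M\,n^{3/p-1})$. This proves (5.14).

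*Step 3: the case $x\le1/3$.* By (5.11), (5.13), (5.14) and (5.8),
$$(\Theta,\mathcal E_j)=O_P\big(r+\sqrt{M/L}\,e_3\big)=O_P(r),\qquad|\mathcal E_j|=O_P\big(r+\sqrt M\,e_3\big)=O_P(\sqrt L\,r).$$
This implies (5.12). From now on let $x>1/3$, so that $p>6$ and $W_j(h)\in L^2$.

*Step 4: covariances of $W_j$.* Indicate the lag vector in $\bar\psi_B$ by a superscript. Lemma 5.1(b) gives
$$|EW_j(h)W_j(h')|\le\frac Cn\Omega(h,h'),\qquad\Omega(h,h')=\sum\sum_{k\in\mathbb Z}\prod_{i=1}^b\sum_l\bar\psi^h_{B_i}(l)\,\bar\psi^{h'}_{B_i'}(l+k). \tag{5.15}$$
The outer sum runs over $b\in\{2,3,4\}$ and over pairs of ordered partitions $(B_i)$, $(B_i')$ of $\{0,1,2,3\}$ into $b$ blocks. The kernel $\Omega$ is symmetric. We claim that
$$\sup_h\sum_{h'\in\mathcal H}\Omega(h,h')^2\le C. \tag{5.16}$$

Fix $h$ and one term of the outer sum. Apply (5.10) to $\Psi(\mathbf t)=\prod_i\sum_l\bar\psi^h_{B_i}(l)\prod_{\nu\in B_i'}\bar a_{l+t_\nu}$. The sum over $h'$ of the squares of this term is then at most
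$$\sum_k\prod_{i=1}^b\big(\Gamma_{B_i}*\bar\gamma^{|B_i'|}\big)(k),$$
where the power of $\bar\gamma$ is pointwise. By (5.1) and (5.2), every factor is at most $C\langle k\rangle^{-x}$. For $b=4$ the sum is thus bounded, because $4x>1$. For $b\le3$ there are $i,i'$ with $|B_i|\ge2$ and $|B'_{i'}|\ge2$. If $i=i'$, that factor is bounded in $\ell_1$. If $i\ne i'$, each of these two factors is a convolution of an $\ell_1$-sequence with an $\ell_2$-sequence, so their product is bounded in $\ell_1$. This proves (5.16).

*Step 5: the linear term.* By the Cauchy–Schwarz inequality,
$$\sum_{h,h'}\bar\Theta(h)\bar\Theta(h')\Omega(h,h')\le\Big(\sum_h\bar\Theta(h)^{4/3}\Big)\Big(\sum_{h,h'}\bar\Theta(h)^{2/3}\bar\Theta(h')^{2/3}\Omega(h,h')^2\Big)^{1/2}.$$
The right side is bounded, by (5.11), (5.16) and $2\bar\Theta(h)^{2/3}\bar\Theta(h')^{2/3}\le\bar\Theta(h)^{4/3}+\bar\Theta(h')^{4/3}$. Thus $(\Theta,W_j)=O_P(n^{-1/2})$. By (5.11), (5.13) and (5.9), $(\Theta,R_j)=O_P(\mu\sqrt{M/(Ln)})=O_P(r)$. Together with $|H_j|=O_P(r)$ this gives the first part of (5.12).

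*Step 6: the cross term.* By (5.14) and (5.9), each of $|H_j|$, $|W_j|$, $|R_j|$ is $O_P(Lr)$. So all terms of $(\mathcal E_1,\mathcal E_2)$ that contain an $H_j$ are $O_P(Lr^2)$. The other terms that contain an $R_j$ are $O_P(M^{3/2-x}\mu/n)=O_P(Lr^2)$. Only $(W_1,W_2)$ remains.

Write $W_2=W^++W^-$, where $W^+$ retains the summands of (5.3) in which all $s_B>2n$. Then $W^+$ is independent of $W_1$ and also satisfies (5.15). Hence
$$E(W_1,W^+)^2\le\frac C{n^2}\sum_{h,h'\in\Lambda_M}\Omega(h,h')^2\le\frac{CM}{n^2}\le CL^2r^4 .$$

Every summand of $W^-(h)$ has $s_B\le2n$ for some block $B$. For $t,t'\in I_2$ we have $\sum_{s\le2n}\bar\psi_B(t-s)\bar\psi_B(t'-s)\le Cn^{1-2\beta|B|}$. Lemma 5.1(a) therefore gives
$$EW^-(h)^2\le C\sum_{|\pi|\ge2}\sum_{B\in\pi}n^{1-2\beta|B|}\cdot\frac1n\sum_{|k|<n}\prod_{B'\in\pi\setminus\{B\}}\Gamma_{B'}(k).$$
If $|B|=1$, the other blocks cover three indices, so their product is summable and the term is at most $C\mu^2/n$. If $|B|\ge2$, the term is at most $Cn^{1-4\beta}\le C\mu^2/n$. Thus $|W^-|=O_P(\mu\sqrt{M/n})$, and $(W_1,W^-)=O_P(M\mu/n)=O_P(Lr^2)$ by (5.9). This completes the proof of (5.12). $\square$

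### 5.4. The Remaining Results

*Proof of Theorem 3.2:*

Let $r$ and $L$ be as in Lemma 5.4. By (2.1), $S\ge A^{-4}$. Also, a bounded number of the coefficients $a_l$ carry at least half of $\operatorname{Var}(X_0)$, so $C^{-1}\le\Theta(\mathbf 0)=\sum_la_l^4\le C$. The expansion in Step 2 above, at $h=\mathbf 0$, together with Lemma 5.2 gives
$$\hat\chi_1(\mathbf 0)-\kappa\,\Theta(\mathbf 0)=O_P(r). \tag{5.17}$$
Hence $\hat L=1+|\hat\chi_1(\mathbf 0)|/r$ satisfies $\hat L/L+L/\hat L=O_P(1)$.

Recall that $L^\tau\le Cn^{6/7}$. Given $\varepsilon>0$, there is thus a $D$ such that $D^{-1}L^\tau\le\hat M\le DL^\tau$ with probability at least $1-\varepsilon$, uniformly over $\mathcal P$ for large $N$. This interval contains at most $1+2\log_2D$ powers of two. Lemma 5.4 and a union bound yield
$$\Delta:=\hat Q_{\hat M}-\kappa^2S=O_P(r^2+|\kappa|r).$$
Now
$$\big||\hat Q_{\hat M}|^{1/2}-|\kappa|S^{1/2}\big|\le\min\Big\{|\Delta|^{1/2},\frac{|\Delta|}{|\kappa|S^{1/2}}\Big\}=O_P(r),$$
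where we use the first bound if $|\kappa|\le r$ and the second otherwise. By Lemma 5.3, $(|\hat Q_{\hat M}|/\hat S)^{1/2}=|\kappa|+O_P(r)$.

Finally, if the signs of $\hat\chi_1(\mathbf 0)$ and $\kappa$ differ, then $|\kappa|\Theta(\mathbf 0)\le|\hat\chi_1(\mathbf 0)-\kappa\Theta(\mathbf 0)|$. By (5.17), a wrong sign costs only $O_P(r)$. $\square$

*Proof of Theorem 3.3:*

Part (i) follows from (2.3), Lemma 5.3 and Theorem 3.2, because $N^{-x}\le r_N$.

In part (ii), the term $N^{-\delta/(4+\delta)}$ is covered by Step 1 of the proof of Theorem 3.1(ii). For the term $\varrho_N$ take $X=Z$ with Gaussian innovations. Fix a small $c\in(0,1)$. Constants below depend only on $\vartheta$. Put
$$\zeta=1-\beta\in(0,1/4),\qquad\phi(z)=1-(1-1/N)z,\qquad u=\frac c{N\varrho_N},$$
and compare the transfer functions $\phi^{-\zeta}$ and $\phi^{-\zeta}(1+u\phi^{-4\zeta})$.

Since $4\zeta=1-2\vartheta$, we have $uN^{4\zeta}\le c$. For $b\in\{\zeta,5\zeta\}$, the $l$th Taylor coefficient of $\phi^{-b}$ is positive and at most $C\langle l\rangle^{b-1}e^{-l/N}$. Both filters are therefore bounded by $C\langle l\rangle^{-\beta}$ and have leading coefficient at least one. So both models lie in $\mathcal P$ for large $A$.

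Let $f_0,f_1$ be the squared moduli of the two transfer functions at $z=e^{i\lambda}$. Integrals are taken over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$. We have $|\phi|\asymp d_N(\lambda):=|\lambda|+1/N$. As $\operatorname{Re}\phi>0$, also $\operatorname{Re}\phi^{-4\zeta}\ge\cos(2\pi\zeta)|\phi|^{-4\zeta}$. Consequently
$$f_0\asymp d_N^{-2\zeta},\qquad f_1=f_0(1+\psi)\ \text{ with }\ \psi\asymp u\,d_N^{-4\zeta},\qquad\int d_N^{-8\zeta}\asymp N\varrho_N^2 .$$
Here $\alpha^2=2\int f_i^2$, so the two values of $\alpha^2$ differ by at least
$$4\int f_0^2\psi\ge C^{-1}uN\varrho_N^2=C^{-1}c\,\varrho_N .$$

It remains to bound the Kullback–Leibler divergence. Let $\mathbf e(\lambda)=(e^{it\lambda})_{t=1}^N$ and $\mathbf T(f)=\int f\,\mathbf e\mathbf e^*$. The covariance matrices of the two samples are $\mathbf T(f_0)$ and $\mathbf T(f_1)$. The matrix $\mathbf B=\mathbf T(f_0)^{-1/2}\mathbf T(f_0\psi)\mathbf T(f_0)^{-1/2}$ is positive semidefinite, so
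$$\mathrm{KL}(P_1,P_0)=\tfrac12\big(\operatorname{tr}\mathbf B-\log\det(\mathbf I+\mathbf B)\big)\le\tfrac14\|\mathbf B\|_F^2 .$$
The entries of $\mathbf T(f_0)^{-1/2}\mathbf e$ are orthonormal in $L^2(f_0)$. Bessel's inequality gives
$$\|\mathbf B\|_F^2\le\int\psi^2f_0\;\mathbf e^*\mathbf T(f_0)^{-1}\mathbf e .$$
A Schur complement in the Gram matrix of $(f_0^{1/2}\mathbf e,f_0^{-1/2}\mathbf e)$ shows that $\mathbf T(f_0)^{-1}\preceq\mathbf T(1/f_0)$. With the Fejér kernel $F_N(\lambda')\le C\min\{N,1/(N\lambda'^2)\}$ and $2\zeta<1$,
$$\mathbf e(\lambda)^*\mathbf T(1/f_0)\mathbf e(\lambda)=N(F_N*f_0^{-1})(\lambda)\le CN\int F_N(\lambda')\big(d_N(\lambda)^{2\zeta}+|\lambda'|^{2\zeta}\big)\frac{d\lambda'}{2\pi}\le\frac{CN}{f_0(\lambda)} .$$
Hence
$$\mathrm{KL}(P_1,P_0)\le CN\int\psi^2\le Cu^2N^2\varrho_N^2=Cc^2 .$$
For small $c$, Pinsker's inequality makes the total variation distance at most $1/2$. With the embedding of Remark 3.1(ii), the vector observations are the same function of $X_1,\dots,X_N$ under both models. The two-point bound completes the proof. $\square$

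*Proof of Corollary 4.1:*

The variable (4.1) equals $\max_\pm\sum_j\alpha_j\sqrt{\pi_j}\sup_s(\pm\overline B^{(j)}(s))$. It is therefore nondecreasing in each $\alpha_j$ and homogeneous of degree one, and so is $q$. Thus $q(\hat{\boldsymbol\alpha})/q(\boldsymbol\alpha)$ lies between the smallest and the largest of the ratios $\hat\alpha_j/\alpha_j$. Similarly, $\breve Q(\hat{\boldsymbol\alpha})$ is $\breve Q(\boldsymbol\alpha)$ times a convex combination of the ratios $\alpha_j^2/|\hat\alpha_j^2|$. Theorem 3.3(i) gives both assertions. $\square$
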